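# The Memory Cost of Joint Decoding in the Bee-Identification Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the bee-identification problem, a receiver matches $M$ codewords to an unordered list of their noisy copies. Kiah, Vardy and Yao showed that decoding the copies *jointly* can take little more time than decoding them independently. We prove that such speed requires memory.

Let $K$ be the expected number of bees that independent maximum-likelihood decoding gets wrong. For every codebook and every discrete channel, an identifier with constant success probability that makes $T$ reads and keeps $s\ge\log M$ bits of working memory satisfies $T^2s=\Omega(M^2K)$. The bound is unconditional and holds for the channel's own random noise. On the binary erasure channel (BEC), $4M$ reads and $K+1$ bits, up to logarithmic factors, suffice.

We then determine how large $K$ can be. For every binary code and every BEC on which joint decoding is unambiguous with probability at least $1/2$, we show that $K\le 4M^\theta$, where $\theta=(1+\ln\ln2)/\ln2=0.9139\ldots$. Second-order Reed-Muller codes attain this exponent when the erasure probability tends to one at a suitable speed. There, almost-linear time needs memory $M^{\theta-o(1)}$, and memory $M^{o(1)}$ needs time $M^{1.456}$. For the binary symmetric channel (BSC), we give a low-memory identifier and an example in which its memory exponent is optimal.

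## I. Introduction

A photograph of a hive shows $M$ bees, and each bee wears its own barcode. Some barcodes are too damaged to be recognized alone. We may still identify their owners by elimination, since every barcode occurs exactly once. Tandon, Tan and Varshney [1] formalized this as the *bee-identification problem*. They, and later Tamir and Merhav [2], obtained better error exponents for *joint* decoding than for decoding each barcode *independently*.

The authors of [1] expected this gain to be computationally expensive. Kiah, Vardy and Yao [3] then reduced joint decoding to bipartite matching. Their identifiers, JEDI for the BEC and JMDI for the BSC, take time quadratic and cubic in $M$. For Reed-Muller codes of fixed order at least two on a fixed BEC, JEDI takes almost linear time, and they concluded that the extra cost of joint decoding can be negligible.

These identifiers store a graph on $2M$ nodes. An independent decoder, in contrast, reads one barcode, announces a label and forgets it. We ask whether the identifiers of [3] can be improved to be equally frugal.

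They cannot, unless independent decoding already makes few mistakes. We show that *a linear-time identifier needs memory proportional to the number of mistakes it repairs*. For the BEC, we match this bound up to logarithmic factors and find the exact worst-case exponent over all binary codes. The memory of JEDI can be reduced by a factor of about $M^{0.086}$, and in general by no larger power. The number $1-\theta=0.08607\ldots$ is the Erdős–Tenenbaum–Ford constant of the multiplication table problem [4]. It enters here as a Poisson tail exponent.

To our knowledge, no computational lower bound for this problem was known beyond the cost of reading the input. Our proof uses the stage method of Borodin and Cook [5]. The closest results are the tradeoffs of Chakrabarti and Chen [6] for the card game Memory and of Dinur [7] for finding many collisions. We borrow from them the count of pairs that a short computation can see. In those problems, the required output is itself a list of equal pairs. Here the codebook and channel are arbitrary, so we must construct suitable pairs and prove that an identifier cannot avoid them. Space-efficient decoding of a *single* codeword, studied for example in [8], is a different question, and our lower bound grants it for free.

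## II. Problem Definition

Let $[M]=\{1,\ldots,M\}$ with $M\ge2$. We write $\log$ for the binary logarithm and measure entropies in nats. The notation $\tilde O$ hides powers of $\log(Mn)$.

Fix a code $\mathcal C=\{x_1,\ldots,x_M\}$ of length $n$ and a discrete channel $P(y|x)$. Bee $i$ produces an output $Y_i\sim P(\cdot|x_i)$, independently of the other bees. The receiver gets the list $y_1,\ldots,y_M$, where $y_{\sigma(i)}=Y_i$ and $\sigma$ is an independent uniform permutation. The correct *label* of position $\sigma(i)$ is $i$.

Let $P_{\rm error}(\mathcal C)$ be the probability that $\sigma$ is not the unique most likely permutation. On the BEC, an output *matches* a codeword if they agree on all unerased coordinates. JEDI succeeds when the graph of matches has a unique perfect matching, so it fails with probability $P_{\rm error}(\mathcal C)$.

**Definition 1.** A *$(T,s)$-identifier* has a state in $\{0,1\}^s$ and runs for at most $T$ steps. In each step, it chooses a position $j$ as a function of the time and its state, and reads all of $y_j$. As a function of the time, the state and $y_j$, it then updates its state and may print a label for position $j$. These functions are arbitrary and may depend on the code and channel. The identifier *succeeds* if every position gets a label and every printed label is correct. A randomized identifier is a distribution over deterministic ones.

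This is the branching program model. It includes random-access algorithms with read-only input and write-only output, since every input access and every printed pair can be made a step. The input, the codebook and the printed labels do not count as memory. Success requires $T\ge M$.

**Definition 2.** For each output $y$, rank the indices $i$ by decreasing $P(y|x_i)$, breaking ties by index. The *independent decoder* returns the first index. Bee $i$ is *stray* if $i$ is not first in the ranking of $Y_i$. In that case, its *rival* is the index immediately ahead of $i$. We let $K$ be the expected number of stray bees.

Thus $K/M$ is the usual maximum-likelihood block error probability of $\mathcal C$.

From Section IV onwards, the code is binary and the channel is ${\rm BEC}(p)$ with $0<p<1$ or ${\rm BSC}(p)$ with $0<p<1/2$. Set $Z=p$ or $Z=2\sqrt{p(1-p)}$, respectively. Let $A$ be the matrix with zero diagonal and $A_{ij}=Z^{d_H(x_i,x_j)}$ for $i\ne j$. Let $\rho$ be its largest eigenvalue, and put
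$$S\triangleq\sum_{i\ne j}Z^{2d_H(x_i,x_j)}=\operatorname{tr}A^2 .$$
Then $\rho\le\sqrt S$. For a linear code, $\rho=\sum_{c\in\mathcal C\setminus\{0\}}Z^{{\rm wt}(c)}$.

### A. Our Contributions

- For every code and discrete channel, success probability above $1/8$ with $s\ge\log M$ requires $T^2s\ge2^{-14}M^2K$ (Theorem 1).
- For the BEC, we give an identifier with $4M$ reads and $\tilde O(K+1)$ bits whose failure probability exceeds that of JEDI by at most $1/M$ (Theorem 6).
- For the BSC and $\rho<1$, we give an identifier with $O(nM)$ reads whose memory is governed by $M\rho/(1-\rho)$ (Theorem 7).
- For every binary code on every BEC, we prove $K\le M^\theta S^{1-1/(2\ln2)}$. Hence $\tilde O(M^\theta)$ bits suffice whenever $P_{\rm error}(\mathcal C)\le1/2$ (Theorem 9 and Corollary 10).
- Reed-Muller codes with noise depending on the length show that $\theta$ is optimal (Theorem 13). We also find the optimal memory exponent for one fixed rate on each of ${\rm BEC}(1/2)$ and ${\rm BSC}(1/10)$ (Proposition 14).

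## III. A Time-Space Lower Bound

In this section, the code and the discrete channel are arbitrary.

**Theorem 1.** *Let $s\ge\log M$. If a $(T,s)$-identifier succeeds with probability greater than $1/8$, then*
$$T^2s\ge2^{-14}M^2K .$$

In particular, a fast identifier with little memory cannot serve many more bees than the independent decoder.

**Corollary 2.** *Under the same hypotheses, for every $0<\epsilon<1$, the code has a subcode of size $\lfloor 2^{-14}\epsilon M^3/(T^2s)\rfloor$ on which independent decoding identifies all bees with probability at least $1-\epsilon$.*

*Proof.* Keep the stated number $M'$ of bees that are least likely to stray. Deleting codewords makes no remaining bee stray. So the expected number of stray bees is at most $KM'/M\le\epsilon$. ∎

### A. Stray Bees and Their Rivals

Many stray bees may be decoded to the same codeword. Their rivals, however, are spread out.

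**Lemma 3.** *Let $K>0$. With probability at least $1-60/K$, there are $\lceil K/6\rceil$ disjoint pairs, each consisting of a stray bee and its rival.*

*Proof.* Let $\pi_{ij}$ be the probability that bee $i$ has rival $j$, and let $c_j=\sum_i\pi_{ij}$. Then $\sum_jc_j=K$. For each $y$, at most one index $i$ immediately follows $j$ in the ranking, and it satisfies $P(y|x_i)\le P(y|x_j)$. Summing over $y$ gives $c_j\le1$.

Let $D$ be the number of distinct rivals. By independence,
$$K\ge\mathbb ED=\sum_j\Big(1-\prod_i(1-\pi_{ij})\Big)\ge\sum_j(1-e^{-c_j})\ge(1-1/e)K .$$
For $j\neq j'$, we have $1-\pi_{ij}-\pi_{ij'}\le(1-\pi_{ij})(1-\pi_{ij'})$. So the events "$j$ is not a rival" have nonpositive covariances, and ${\rm Var}\,D\le\mathbb ED\le K$. Chebyshev's inequality gives ${\rm Prob}(D<K/2)\le60/K$.

For each distinct rival, draw an arc to it from one bee whose rival it is. These $D$ arcs have distinct heads, distinct tails and no loops, so they form disjoint paths and cycles. At least $D/3$ of them are pairwise disjoint. ∎

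Put $k=\lceil K/6\rceil$. When $k$ such pairs exist, select them by a fixed rule that depends only on $(Y_1,\ldots,Y_M)$. In each selected pair, call the stray bee whose rival is the other member *marked*. When the pairs do not exist, no bee is marked.

**Lemma 4.** *Consider a deterministic procedure that adaptively reads at most $h\le M$ positions and labels some of them. For every integer $r\ge1$, the probability that all its labels are correct and at least $2r$ marked bees are labelled is at most*
$$2^{-r}+\left(\frac{ekh^2}{rM^2}\right)^r .$$

*Proof.* By adding reads, we may assume that exactly $h$ distinct positions are read. Let $I=(I_1,\ldots,I_h)$ be the bees in these positions, in order of first reading.

Condition on $(Y_1,\ldots,Y_M)$. Whichever new position is chosen, its bee is uniform among those not yet read. So $I$ is a uniform sequence of distinct indices, independent of $(Y_1,\ldots,Y_M)$. The probability that $I$ contains both members of at least $r$ selected pairs is therefore at most
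$$\binom kr(h/M)^{2r}\le\left(\frac{ekh^2}{rM^2}\right)^r .\tag{1}$$

Now condition instead on the observed outputs $z=(z_1,\ldots,z_h)$. The conditional probability of a sequence $i$ of distinct indices is proportional to $\prod_tP(z_t|x_{i_t})$. Moreover, $z$ determines the set $G\subseteq[h]$ of reads that receive labels, and their labels $g_t$. We may ignore those $z$ for which a position receives two different labels.

Call $i$ *fragile* if $i_t=g_t$ for all $t\in G$, and there are $r$ times $t\in G$ with the following property: each $i_t$ has an immediate predecessor in the ranking of $z_t$, and these $r$ predecessors are distinct and absent from $i$.

For every fragile $i$, fix $r$ such times. At any subset of them, replace $i_t$ by its predecessor. This gives $2^r$ sequences of distinct indices, each at least as likely as $i$. From any of them we recover $i$ by resetting the entries in $G$ to $g$. So different fragile sequences give disjoint families, and
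$${\rm Prob}(I\text{ is fragile}\mid z)\le2^{-r}.$$

Finally, suppose that all labels are correct, at least $2r$ marked bees are labelled, and the event in (1) does not occur. Then at least $r$ labelled marked bees have unread rivals. These rivals are distinct, so $I$ is fragile. ∎

### B. Proof of Theorem 1

By fixing the random choices, we may assume that the identifier is deterministic. Since $T\ge M$, we may also assume that $K>2^{14}s$. Set
$$r=2s+5\le7s,\qquad h=\left\lfloor M\sqrt{r/(6k)}\right\rfloor .$$
As $7\le r<6k\le6M$, we have $1\le h\le M$. The bound in Lemma 4 is at most $2^{-r}+(e/6)^r\le2^{1-r}$.

Divide time into $b=\lceil T/h\rceil\le2T/h$ stages of at most $h$ steps. Suppose that $2rb\le k$. If the $k$ marked bees exist and the identifier succeeds, then some stage correctly labels at least $2r$ of them.

A stage together with a starting state defines a fixed procedure as in Lemma 4. There are at most $b2^s\le M2^s\le2^{2s}$ such procedures. By the union bound, the success probability is at most
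$$60/K+2^{2s}\cdot2^{1-r}=60/K+1/16<1/8,$$
which is a contradiction. Therefore,
$$k<2rb\le\frac{4rT}h\le\frac{8T\sqrt{6rk}}M .$$
Squaring gives $kM^2<384\,rT^2$. Hence $KM^2<6\cdot384\cdot7\,sT^2<2^{14}sT^2$. ∎

## IV. Compact Peeling Identifier

For the BEC, we now match Theorem 1 at $T=O(M)$. We need to learn which codewords are unclaimed without keeping a table of size $M$. For this we use the set reconciliation method of Minsky, Trachtenberg and Zippel [9].

**Lemma 5.** *Suppose that $i\in[M]$ occurs $m_i$ times in a stream of length $L$, and that $\sum_i|m_i-1|\le k$ for a known $k\ge1$. Then $\{i:m_i\ne1\}$ can be found in one pass with $\tilde O(k)$ bits and time $\tilde O(L+M+k)$.*

*Proof.* Assign distinct nonzero elements $\alpha_i$ of a binary field of size at most $2M$. By multiplying factors in blocks of $k$, compute
$$\prod_{i\text{ in the stream}}(1-\alpha_iz)\Big/\prod_{i\in[M]}(1-\alpha_iz)\pmod{z^{2k+1}} .$$
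In lowest terms, the numerator and denominator have degree at most $k$, so Padé approximation recovers them. Their roots are the $\alpha_i^{-1}$ with $m_i\neq1$. We find these by evaluating at all $M$ candidates, $k$ at a time. Each polynomial operation takes $\tilde O(k)$ time and space [10, Chs. 8–11]. ∎

Call an output *ambiguous* if it matches at least two codewords. We run the peeling algorithm of [3] without storing any edges. Each unclaimed codeword keeps only a count and a sum, as in an invertible Bloom lookup table [11].

**Compact Peeling Identifier (CPI).**

INPUT: Read-only access to $\mathcal C$ and to $y_1,\ldots,y_M\in\{0,1,?\}^n$.

OUTPUT: A label for every position, or FAILURE.

1. Scan the outputs. Print the label of each unambiguous output, and store the positions of the $k$ ambiguous ones. Stop if $k=0$.
2. Scan again and apply Lemma 5 to the labels of the unambiguous outputs. This gives the set $U$ of the $k$ unused labels.
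3. Read the ambiguous outputs. For each $i\in U$, compute the number $c_i$ of them that match $x_i$ and the sum $t_i$ of their positions.
4. While some $i\in U$ has $c_i=1$, set $j=t_i$, read $y_j$, print the label $i$ and delete $i$ from $U$. For each $i'\in U$ such that $y_j$ matches $x_{i'}$, subtract $(1,j)$ from $(c_{i'},t_{i'})$.
5. If $U$ is not empty, declare FAILURE.

**Example 3.** Let the codewords be $00000$, $11100$, $00111$, $11011$, and let the outputs be `00???`, `1?0?1`, `??1??`, `?11?0`. Step 1 gives positions 2 and 4 the labels 4 and 2, so $U=\{1,3\}$. Step 3 finds $(c_1,t_1)=(1,1)$ and $(c_3,t_3)=(2,4)$. Position 1 gets label 1. Then $(c_3,t_3)=(1,3)$, and position 3 gets label 3.

Let $N$ be the expected number of ambiguous outputs. If $y$ has $f$ erasures, put $w(y)=p^f(1-p)^{n-f}$, and let $L(y)$ be the number of codewords it matches. Summing over all $y$ with $L(y)\ge2$, we have $N=\sum w(y)L(y)$ and $K=\sum w(y)(L(y)-1)$. Hence
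$$K\le N\le2K.\tag{2}$$

**Theorem 6.** *CPI succeeds exactly when JEDI does, and it makes at most $4M$ reads. It can be limited to $\tilde O(K+1)$ bits at an additional failure probability of at most $1/M$. Its running time is $\tilde O(M^2n)$. For a linear code given by a generator matrix, its expected running time is $\tilde O(Mn+M\sqrt S)$.*

*Proof.* By induction, every printed pair belongs to every perfect matching. So all printed labels are correct, and the perfect matching is unique if $U$ becomes empty.

Suppose that CPI stops with $U\ne\varnothing$. The unlabelled outputs are then the $Y_i$ with $i\in U$, and every $c_i$ is at least two. So for each $i\in U$, there is $f(i)\in U\setminus\{i\}$ such that $Y_{f(i)}$ matches $x_i$. A cycle of $f$ gives a second perfect matching, and JEDI fails too.

CPI makes at most $2M+2k$ reads and uses $\tilde O(k+1)$ bits. The number $k$ is a sum of independent indicators with mean $N$. Chernoff's bound gives ${\rm Prob}(k\ge x)\le2^{-x}$ for $x\ge6N$. By (2), we may abort when $k$ reaches $12K+\log M$.

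We keep $U$ sorted and maintain a queue of the labels with $c_i=1$. In general, the matches of an output are listed in time $\tilde O(Mn)$. For a linear code, we use messages as labels. The matches then form an affine space, which Gaussian elimination finds in time $\tilde O(n)$ with $\tilde O(1)$ bits. We enumerate this space when it is needed. By the Cauchy–Schwarz inequality, the expected total number of matches is $M+\sum_{i,j}A_{ij}\le M+M\sqrt S$. ∎

## V. Compact Auction Identifier

For the BSC, joint decoding asks for a minimum-cost matching, where the cost of an edge is its Hamming distance. We use an ascending auction, in the tradition of Demange, Gale and Sotomayor [12]. The bound on its number of rounds is known (see [13]), and we include a proof. Our observation is that each round needs only a small part of the graph.

Given prices $v\in\mathbb Z^M_{\ge0}$, an output $y$ *demands* the indices $i$ that minimize $d_H(y,x_i)+v_i$. These pairs form the *demand graph*. Its *core* consists of the edges that share a node with another edge.

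**Compact Auction Identifier (CAI).**

INPUT: Read-only access to $\mathcal C$ and to $y_1,\ldots,y_M\in\{0,1\}^n$, and a budget $k\ge1$.

OUTPUT: A label for every position, or FAILURE.

1. Set $v=0$. Only nonzero prices are stored.
2. Scan the outputs and apply Lemma 5, with parameter $2k$, to the stream of demanded indices. Scan again and store the core.
3. Find a maximum matching of the core. Together with the remaining edges, it is a maximum matching of the demand graph. If every output is matched, print the labels in one more scan and stop.
4. Let $J$ and $X$ be the outputs and indices reachable from unmatched outputs by alternating paths. Raise the prices in $X$ by one and return to Step 2.

CAI declares FAILURE if it needs more than $n$ price increases, $k$ nonzero prices or $3k$ core edges.

**Theorem 7.** *Suppose that $\rho<1$. CAI makes $O(nM)$ reads, uses $\tilde O(k)$ bits and runs in polynomial time. It fails to identify the bees with probability at most*
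$$P_{\rm error}(\mathcal C)+\frac{M\rho}{(1-\rho)k}.$$

*Proof.* The resource bounds follow from the description and Lemma 5. For the analysis, index each output by its bee and let $D_j(v)$ be the set demanded by $Y_j$. Define the *gain* of the arc $j\to i$ as
$$g(j,i)=d_H(Y_j,x_j)-d_H(Y_j,x_i).$$

Assume that the true matching is the unique one of minimum cost, so that every cycle has negative gain. Let $v_i^*$ be the largest gain of a simple path ending at $i$, where the trivial path has gain zero. Then $v^*$ is the least nonnegative vector with $v_i^*\ge v_j^*+g(j,i)$ for all $i,j$. These inequalities say that $j\in D_j(v^*)$ for all $j$. By minimality, some entry of $v^*$ is zero, and so all entries are at most $n$.

Suppose that $v\le v^*$ when Step 4 begins. The outputs in $J$ demand only indices in $X$, and every index in $X$ is matched to an output in $J$.

*The prices do not overshoot.* Suppose that $X_0=\{i\in X:v_i=v_i^*\}$ is nonempty. At least $|X_0|+1$ outputs in $J$ demand a member of $X_0$: the partners of $X_0$, and the output from which the alternating search first enters $X_0$. Each such output $j$ has the same minimum at $v^*$ as at $v$. Therefore $j\in D_j(v^*)\subseteq X_0$, which is impossible for $|X_0|+1$ different $j$.

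*The largest gap decreases.* Since $X\neq\varnothing$, the last paragraph shows that $v\ne v^*$. Let $F$ be the set on which $v^*-v$ is largest, and suppose that $F_0=F\setminus X$ is nonempty. At prices $v^*$, every output $j\in F_0$ demands a member of $F_0$. So does at least one other output, since otherwise we could lower $v^*$ by one on $F_0$.

For each of these $|F_0|+1$ outputs, $D_j(v)=D_j(v^*)\cap F$. This set meets $F_0$, so $j\notin J$. Hence $j$ is matched to an index in $F\setminus X=F_0$, which is again impossible.

Thus the auction ends after at most $n$ increases. A perfect matching of a demand graph has minimum cost, so the printed labels are correct.

*The budget suffices.* Let $\Gamma$ count the walks $i_0\to\cdots\to i_\ell$ of nonnegative gain such that $\ell\ge1$, the indices $i_0,\ldots,i_{\ell-1}$ are distinct, and $i_\ell\ne i_{\ell-1}$. Every index with a positive price is the end of such a walk. If $i\in D_j(v)$ and $i\ne j$, then $v_j^*+g(j,i)\ge v_i\ge0$, so $j\to i$ is the last arc of such a walk.

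Consequently, there are at most $\Gamma$ nonzero prices and at most $\Gamma$ false demand edges. At most $\Gamma$ true edges are missing, and the core has at most $3\Gamma$ edges. So the budget suffices if $\Gamma\le k$.

Finally, $\mathbb E\big[((1-p)/p)^{g(j,i)/2}\big]=A_{ji}$ for $i\neq j$, and the gains along each counted walk are independent. Markov's inequality gives
$$\mathbb E\Gamma\le\sum_{\ell\ge1}\mathbf 1^{\sf T}A^\ell\mathbf 1\le\frac{M\rho}{1-\rho}.$$
A second application bounds ${\rm Prob}(\Gamma>k)$. ∎

## VI. The Number of Stray Bees

How large can $K$ be if joint decoding is to succeed? We first relate success to $S$. The next lemma follows the cycle count and the second-moment argument of Shahi, Tuninetti and Devroye [14].

**Lemma 8.** *(i) On the BEC or BSC, if $S<1$, then $P_{\rm error}(\mathcal C)\le S/(1-\sqrt S)$.*

*(ii) On the BEC, if $P_{\rm error}(\mathcal C)\le1/2$, then $S<72$.*

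*Proof.* (i) An error requires a cycle of bees whose rotation does not decrease the likelihood. For a given cycle, this has probability at most the product of its entries in $A$. Summing over cycles gives at most $\sum_{\ell\ge2}\operatorname{tr}A^\ell\le\sum_{\ell\ge2}S^{\ell/2}$.

(ii) Let $Q$ count the pairs $\{i,j\}$ such that $Y_i$ matches $x_j$ and $Y_j$ matches $x_i$. Then $\mathbb EQ=S/2$, and disjoint pairs are independent. If $Y_i$ matches both $x_j$ and $x_l$, then it is erased wherever these two words differ. So $\{i,j\}$ and $\{i,l\}$ are both counted with probability at most $A_{ij}A_{jl}A_{li}$. Hence
$${\rm Var}\,Q\le S/2+\operatorname{tr}A^3\le S/2+S^{3/2}.$$
Success requires $Q=0$. By Chebyshev's inequality, this has probability at most $2/S+4/\sqrt S$, which is less than $1/2$ when $S\ge72$. ∎

The union bound gives only $K\le M\sqrt S$, which is of order $M$ when $S$ is constant. The following inequality saves a power of $M$. It needs neither linearity nor any assumption on the length or minimum distance. Put
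$$\beta=2\ln2-1,\qquad\kappa=\frac{2\beta}{1+\beta}=2-\frac1{\ln2},\qquad a=1+\log(1+\beta)-2\beta .$$
Numerically, $\beta\approx0.3863$, $\kappa\approx0.5573$ and $a\approx0.6986$. We have
$$a+\beta>1,\qquad\beta>\kappa/2,\qquad a+2\beta-\kappa=\theta .\tag{3}$$

**Theorem 9.** *For every binary code and every BEC,*
$$K\le N\le M^\theta S^{\kappa/2}.$$

Since $72^{\kappa/2}<4$, combining this with Lemma 8 and Theorem 6 gives the following.

**Corollary 10.** *Let $\mathcal C$ be a binary code with $P_{\rm error}(\mathcal C)\le1/2$ on a BEC. Then $K\le4M^\theta$. With $4M$ reads and $\tilde O(M^\theta)$ bits, CPI fails with probability at most $P_{\rm error}(\mathcal C)+1/M$. If $\mathcal C$ is linear, its expected running time is $\tilde O(Mn)$.*

### A. An Inequality for One Coordinate

**Lemma 11.** *If $q_0+q_1=1$ and $0\le z\le\min(q_0,q_1)$, then*
$$\sum_{b=0}^1q_b^a(q_b-z)^\beta\le1-2\kappa z .$$

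*Proof.* Write the two probabilities as $q_\pm=(1\pm t)/2$ with $t\in[0,1]$. Set
$$\gamma=\frac2{1+\beta},\qquad\eta=\frac{1-\beta}2,\qquad\lambda=\frac a{1-\beta},\qquad\mu=\frac\beta{1-\beta}.$$
Then $\kappa=\beta\gamma$ and $\gamma(1-\eta)=1$. Also, $\eta<0.31$, $1<\lambda<1.2$ and $0<\mu<1$.

With $r_\pm=\gamma(1\mp\eta t)$, the weighted inequality of arithmetic and geometric means gives
$$q_\pm^a(q_\pm-z)^\beta\le\beta r_\pm(q_\pm-z)+(1-\beta)q_\pm^\lambda r_\pm^{-\mu}.$$
Summing over both signs, the sum in the lemma is at most $\kappa(1-2z-\eta t^2)+G(t)$, where
$$G(t)=(1-\beta)\gamma^{-\mu}2^{-\lambda}\big(f(t)+f(-t)\big),\qquad f(t)=(1+t)^\lambda(1-\eta t)^{-\mu}.$$
It remains to prove that
$$G(t)\le1-\kappa+\kappa\eta t^2.\tag{4}$$

The definition of $a$ gives $2^\lambda=4\gamma^{-1-\mu}$. Hence $G(0)=(1-\beta)\gamma/2=1-\kappa$. Also, $G(1)=1-\beta=1-\kappa+\kappa\eta$. So (4) is an equality at both endpoints, and it suffices to show that $G$ is convex in $t^2$. This holds if all even Taylor coefficients of $f$ are nonnegative.

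Write $(1+t)^\lambda=\sum c_jt^j$ and $(1-\eta t)^{-\mu}=\sum b_jt^j$. All $b_j$ are positive, and $b_{j+1}/b_j=\eta(\mu+j)/(j+1)\le\eta$. The coefficient $c_j$ is negative only for odd $j\ge3$, and in that case
$$c_{j+1}=|c_j|\frac{j-\lambda}{j+1}\ge0.45\,|c_j| .$$
For even $\ell$, consider the coefficient $\sum_{j=0}^\ell c_jb_{\ell-j}$ of $f$. Each negative term has $j<\ell$ and satisfies $|c_j|b_{\ell-j}\le c_{j+1}b_{\ell-j-1}$. It is therefore cancelled by the next term, and the coefficient is nonnegative. ∎

### B. Proof of Theorem 9

Draw an ambiguous output $Y$ with probability $w(y)L(y)/N$. Given $Y$, let $(X,X')$ be a uniform ordered pair of distinct codewords that it matches. Since $H(X|Y)=\mathbb E\ln L(Y)$, we have
$$\ln N=H(Y)+\mathbb E\ln w(Y)+H(X|Y).\tag{5}$$
We claim that
$$H(Y)+\mathbb E\ln w(Y)\le aI(X;Y)+\beta I(X,X';Y)-\kappa(1-p)\,\mathbb Ed_H(X,X').\tag{6}$$

In this proof, subscripts on $X$, $X'$ and $Y$ denote coordinates. Fix $\ell$ and condition on the values of $Y_1,\ldots,Y_{\ell-1}$. Under this conditioning, let
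$$q_b={\rm Prob}(X_\ell=b),\qquad2z={\rm Prob}(X_\ell\ne X'_\ell),$$
and let $(\pi_0,\pi_1,\pi_?)$ be the distribution of $Y_\ell$. The pair $(X,X')$ is still exchangeable, so ${\rm Prob}(X_\ell=X_\ell'=b)=q_b-z$.

Observing $Y_\ell=b\in\{0,1\}$ forces $X_\ell=X'_\ell=b$. A distribution supported on an event of prior probability $q$ has divergence at least $\ln(1/q)$ from the prior. Therefore,
$$I(X;Y_\ell)\ge\sum_{b=0}^1\pi_b\ln\frac1{q_b},\qquad I(X,X';Y_\ell)\ge\sum_{b=0}^1\pi_b\ln\frac1{q_b-z},$$
where terms with $\pi_b=0$ are omitted. For a single symbol, write $w(?)=p$ and $w(0)=w(1)=1-p$. Jensen's inequality and Lemma 11 give
$$\begin{aligned}
&H(Y_\ell)+\mathbb E\ln w(Y_\ell)-aI(X;Y_\ell)-\beta I(X,X';Y_\ell)\\
&\quad\le\pi_?\ln\frac p{\pi_?}+\sum_{b=0}^1\pi_b\ln\frac{(1-p)q_b^a(q_b-z)^\beta}{\pi_b}\\
&\quad\le\ln\Big(p+(1-p)\sum_{b=0}^1q_b^a(q_b-z)^\beta\Big)\le-2\kappa(1-p)z .
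\end{aligned}$$
Averaging over the conditioning and summing over $\ell$ proves (6), by the chain rule.

Now insert (6) into (5). Since $H(X,X'|Y)\ge H(X|Y)$ and $a+\beta>1$, the conditional entropies contribute a nonpositive amount. With $\tau=1-p$, we obtain
$$\ln N\le aH(X)+\Big(\beta-\frac\kappa2\Big)H(X,X')+\frac\kappa2\Big(H(X,X')-2\tau\,\mathbb Ed_H(X,X')\Big).$$
We have $H(X)\le\ln M$ and $H(X,X')\le2\ln M$. By Jensen's inequality, the last bracket is at most $\ln\sum_{i\ne j}e^{-2\tau d_H(x_i,x_j)}$. So (3) yields
$$N\le M^\theta\Big(\sum_{i\ne j}e^{-2\tau d_H(x_i,x_j)}\Big)^{\kappa/2}.\tag{7}$$

Finally, repeat every coordinate $r$ times and use the erasure probability $p^{1/r}$. This leaves $N$ unchanged and multiplies all distances by $r$. Hence (7) also holds with $\tau=r(1-p^{1/r})$. As $r\to\infty$, this tends to $\ln(1/p)$, and the sum tends to $S$. ∎

## VII. Codes That Attain the Bounds

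To bound $K$ from below, we use the classical sphere-packing argument.

**Lemma 12.** *Let $\mathcal C$ be a binary code and let $u\ge0$ be an integer.*

*(i) On the BEC, if $2^u\le M/2$, then $K\ge\frac M2{\rm Prob}({\rm Bin}(n,1-p)=u)$.*

*(ii) On the BSC, if $\binom nu\ge2^{n+1}/M$, then $K\ge\frac M2{\rm Prob}({\rm Bin}(n,p)=u)$.*

*Proof.* (i) For a fixed set of $u$ unerased coordinates, at most $2^u$ codewords are decoded correctly.

(ii) There are $M\binom nu$ pairs consisting of a codeword and an error pattern of weight $u$. At most $2^n$ of them are decoded correctly. ∎

Let $D(\cdot\|\cdot)$ denote binary relative entropy. We use the standard estimate
$$\frac{e^{-nD(u/n\|q)}}{n+1}\le{\rm Prob}({\rm Bin}(n,q)=u)\le e^{-nD(u/n\|q)}.\tag{8}$$

### A. Reed-Muller Codes

The Reed-Muller results of [3] fix both the order and the channel. In that regime $K\to0$, and independent decoding already succeeds. We let the noise grow with the length, so that joint decoding is needed.

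**Theorem 13.** *Let $\mathcal C=\mathcal{RM}(2,m)$, and choose $p$ so that $Z=M^{-(2+\epsilon)/n}$ with $\epsilon=m^{-1/4}$. As $m\to\infty$, we have $P_{\rm error}(\mathcal C)\to0$ on both channels. Every identifier with $s\ge\log M$ and success probability above $1/8$ satisfies*
$$T^2s\ge\begin{cases}M^{2+\theta-o(1)}&\text{on the BEC},\\ M^{2\sqrt2-o(1)}&\text{on the BSC}.\end{cases}$$
*On the BEC, CPI succeeds with probability $1-o(1)$ in time $M^{1+o(1)}$ with $M^{\theta+o(1)}$ bits.*

Thus the exponent $\theta$ in Theorem 9 and Corollary 10 cannot be lowered. With $M^{o(1)}$ bits, identification takes time at least $M^{1+\theta/2-o(1)}$ on this BEC and at least $M^{\sqrt2-o(1)}$ on this BSC.

*Proof.* Here $n=2^m$ and $\log M=1+m+\binom m2$, so $n=M^{o(1)}$. By linearity,
$$S=\sum_{c\ne0}M^{1-2(2+\epsilon){\rm wt}(c)/n}.$$
We use Dickson's classification of quadratic forms [15, Ch. 15]. A codeword whose alternating form has rank $2j$ is the sum of an affine function and $j$ products of two linear forms. Its weight is at least $(1-2^{-j})n/2$. In addition, every nonzero codeword has weight at least $n/4$.

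At most $2^{2m\sqrt m+m+1}=M^{O(m^{-1/2})}$ nonzero codewords have $j\le\sqrt m$, and each contributes at most $M^{-\epsilon/2}$ to $S$. The other codewords contribute at most $M^{2-(2+\epsilon)(1-2^{-\sqrt m})}$ in total. Hence $S\to0$, and $P_{\rm error}(\mathcal C)\to0$ by Lemma 8.

On the BEC, let $\nu=n(1-p)=(2+o(1))\ln M$ and $u=\log M-1$. Then
$$nD(u/n\|1-p)=u\ln\frac u\nu-u+\nu+o(1)=\Big(2-\frac{1+\ln(2\ln2)}{\ln2}+o(1)\Big)\ln M .$$
The constant in the bracket is $1-\theta$. So Lemma 12 and (8) give $K\ge M^{\theta-o(1)}$.

On the BSC, $n(1-2p)^2=n(1-Z^2)=(4+o(1))\ln M$. Let $u$ be the least integer with $\binom nu\ge2^{n+1}/M$. By (8) with $q=1/2$, we have $n(1-2u/n)^2=(2+o(1))\ln M$. Both $p$ and $u/n$ tend to $1/2$ from below, so
$$nD(u/n\|p)=(2+o(1))\,n(u/n-p)^2=(3-2\sqrt2+o(1))\ln M .$$
Hence $K\ge M^{2\sqrt2-2-o(1)}$.

Theorem 1 now gives both lower bounds. The claim about CPI follows from Corollary 10, with Markov's inequality applied to its running time. ∎

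### B. Codes of Positive Rate

Polynomial memory is also necessary in the setting of [1], where the channel and the rate are fixed. We give one example for each channel, at its critical rate.

**Proposition 14.** *Let $M=2^{\lfloor Rn\rfloor}$ with $n\to\infty$, and let the channel, $R$ and $\xi$ be given by either row below.*

| Channel | $R$ | $\xi$ |
|---|---|---|
| ${\rm BEC}(1/2)$ | $1/3$ | $3\log3-4=0.7548\ldots$ |
| ${\rm BSC}(1/10)$ | $\frac34\log3-1=0.1887\ldots$ | $2-R^{-1}\log\frac54=0.2941\ldots$ |

*For every binary code of size $M$, an identifier with $M^{1+o(1)}$ reads and success probability above $1/8$ needs $M^{\xi-o(1)}$ bits. Conversely, there are linear codes for which $M^{1+o(1)}$ reads and $M^{\xi+o(1)}$ bits give success probability $1-o(1)$.*

*Proof.* Here $Z=1/2$ or $Z=3/5$, and in both rows $\xi R=2R+\log\frac{1+Z}2$.

Apply Lemma 12 with $u=\log M-1$ on the BEC, and with the least admissible $u=n/4+o(n)$ on the BSC. Direct calculation gives
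$$D(\tfrac13\|\tfrac12)=(\log\tfrac43-R)\ln2,\qquad D(\tfrac14\|\tfrac1{10})=(\log\tfrac54-R)\ln2,$$
for the respective values of $R$. By (8), $K\ge M^{\xi-o(1)}$, and Theorem 1 gives the lower bound.

For the converse, choose a uniform random generator matrix. Every nonzero message has a uniform codeword, so
$$\mathbb ES\le M^2\Big(\frac{1+Z^2}2\Big)^n\to0,\qquad\mathbb E[M\rho]\le M^2\Big(\frac{1+Z}2\Big)^n=O(M^\xi).$$
By Markov's inequality, some matrix has both quantities at most three times their means. For large $n$, it has full rank because $S<1$. Moreover, $\rho\to0$ and $P_{\rm error}(\mathcal C)\to0$.

On the BEC, $K\le\sum_{i,j}A_{ij}=M\rho$, and we apply Theorem 6. On the BSC, we apply Theorem 7 with $k=\lceil nM^\xi\rceil$. ∎

## VIII. Discussion and Future Work

We close with three questions that our results leave open.

- *The rest of the tradeoff.* On the BEC, Theorem 1 is tight up to logarithmic factors when $T=O(M)$. We do not know whether it is tight for smaller memory. For the codes of Theorem 13, is time $M^{1+\theta/2+o(1)}$ possible with $M^{o(1)}$ bits?
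- *The worst case for the BSC.* CAI has the optimal memory exponent in Proposition 14, but in general $M\rho$ can be much larger than $K$. Theorem 13 shows that the worst-case exponent for the BSC is at least $2\sqrt2-2=0.828\ldots$. We have no matching upper bound.
- *Larger alphabets.* Theorem 1 does not use the binary alphabet, whereas Lemma 11 does. It would be interesting to find the analogue of $\theta$ for the quaternary barcodes used in DNA sequencing.
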